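\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\Est}{\widehat{\mathcal E}^*_f(B_n)}

\title{A short proof of the central limit theorem for the\\ entropy estimator of Poisson marked point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
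A short proof is given of the Berry--Esseen bound of Alonso-Ruiz and Spodarev for a kernel estimator of the entropy of the marks of a Poisson process. It uses two elementary properties of the logarithm of a compound Poisson variable and Esseen's smoothing inequality. No limit theorem for dependent variables and no consistency result is needed. The original statement requires a corrected normalization and an integrability condition on the kernel, and both changes are shown to be unavoidable.
\end{abstract}

\section{Introduction}

The differential entropy of a probability density $f$ on a measure space $(M,\upsilon)$,
\[
\mathcal E_f=-\int_M f\log f\,d\upsilon,
\]
goes back to Shannon~\cite{Sha48} and quantifies how widely the distribution is spread. When $f$ describes the directions of the fibres in a material, local changes of $\mathcal E_f$ can reveal defects~\cite{AS16}.

Alonso-Ruiz and Spodarev~\cite{AS17} estimated $\mathcal E_f$ for the marks of a homogeneous Poisson marked point process (MPP), with $M$ a compact Riemannian manifold. Their estimator combines the plug-in method of Ahmad and Lin~\cite{AL76} with the kernel estimator of Pelletier~\cite{Pel05}. The density is estimated in translates of a cube $B_n'$, and its logarithm is averaged over a cube $B_n$. Their main result, \cite[Theorem 5.7]{AS17}, is a central limit theorem (CLT) with an error of order $|B_n'|^2/|B_n|^{1/2}$ in the Kolmogorov distance. Its proof applies the theorem of Chen and Shao~\cite[Theorem 2.6]{CS04} on $m$-dependent random fields. The hypotheses are checked in five lemmata, which draw on the $L^2$ and almost sure consistency of the density estimator and on the theory of associated random fields. We know of no other proof.

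The purpose of this paper is to derive that bound, Theorem~\ref{thm:main} below, from three short lemmata. The density estimator is a compound Poisson sum, and Jensen's inequality bounds the third moment of its logarithm (Lemma~\ref{lem:moment}). By symmetry of the summands, the $j$-th one raises the expected logarithm by at least $1/j$ for $j\ge2$, which gives the lower bound for the variance (Lemma~\ref{lem:cov}). This lower bound survives when everything outside a grid of cubes is frozen, and the normal approximation then follows from a direct computation with characteristic functions (Lemma~\ref{lem:BE}). The estimator is never compared with $f$, and no derivative of $f$ is used.

The statement of Lemma~\ref{lem:BE} is a special case of the theorem of Chen and Shao. It also follows from the recent theorem of Janisch~\cite{Jan26} on dependency graphs. We include a proof because this case needs neither the concentration inequalities of the former nor the induction of the latter. The proof joins two known devices. One is the differential equation of Stein~\cite{Ste72} and Tikhomirov~\cite{Tik80}. The other is conditioning to create independent summands, as in~\cite{GH83,Jir16} and, in stochastic geometry, in~\cite{AB93,PP11,CX20}.

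Read literally, \cite[Theorem 5.7]{AS17} is false, and we prove it with two corrections.
\begin{enumerate}
\item \emph{Normalization.} We divide by the exact standard deviation, as does \cite[Corollary 5.2]{AS17}, from which the theorem is deduced there. The formula printed in the theorem misses a factor $\lambda$ and only approximates the covariance term. Proposition~\ref{prop:printed} proves the CLT for that approximation too, and shows that the claimed rate can fail for it.
\item \emph{Existence of moments.} The density estimator vanishes with positive probability, so we set $\log0:=0$. The third moment bound asserted in \cite[Lemma 5.9]{AS17} then holds exactly when the kernel satisfies condition (K6) below, as the usual kernels do. Proposition~\ref{prop:kernel} shows that for every other kernel the theorem is meaningless or false.
\end{enumerate}
The rate is unchanged, and no restriction is added on the manifold, the density, the bandwidths or the windows.

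Sections~\ref{sec:prelim} and~\ref{sec:est} describe the model and the estimators. Section~\ref{sec:clt} contains the theorem and its complete proof. Section~\ref{sec:compare}, on which that proof does not depend, justifies the two corrections.

\section{Preliminaries}\label{sec:prelim}

\subsection{Poisson marked point processes}

Let $\Pi=\{Y_i\}_{i\ge1}$ be a homogeneous Poisson process on $\R^d$ with intensity $\lambda>0$, and let $\Psi=\{(Y_i,\xi_i)\}_{i\geq1}$ be obtained by independent marking with a distribution $P$ on $M$. Let $\Psi^*=\{(Y_i^*,\xi_i^*)\}_{i\ge1}$ be an independent copy of $\Psi$, with locations $\Pi^*$. By $\xi_0,\xi_0'$ we denote two marks with law $P$, independent of each other and of both processes. The volume of $A\subset\R^d$ is $|A|$, the number of points of $\Pi$ in $A$ is $\Pi(A)$, and $o$ is the origin.

\subsection{Space of marks}

The mark space $(M,g)$ is a compact smooth $p$-dimensional Riemannian manifold without boundary, with geodesic distance $d_g$ and volume measure $\upsilon_g$. Fix $r_0>0$ smaller than its injectivity radius. Let $\theta_\eta(z)$ be the density of $\upsilon_g$ at $z$ in normal coordinates centered at $\eta$. It is continuous and positive on the compact set $\{(\eta,z):d_g(\eta,z)\le r_0\}$, so it is bounded there from above and away from zero.

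Keeping the labels of~\cite{AS17}, we assume that $P$ has a density $f$ with respect to $\upsilon_g$ and that
\[
\text{(f1) $f$ is continuous},\qquad\text{(f3) }\inf_{\supp f}f>0.
\]
Then $\supp f=\{f>0\}$ is open and closed, so it contains every geodesic ball centered at one of its points. Let $\eta\in\supp f$ and $0<b\le r_0$, and let $h\ge0$ be a Borel function vanishing outside $[0,1]$. In normal coordinates,
\begin{equation}\label{eq:geom}
\E\,h\Big(\frac{d_g(\eta,\xi_0)}b\Big)=b^p\int_{\|x\|\le1}h(\|x\|)\,(f\theta_\eta)(\exp_\eta bx)\,dx\asymp b^p\int_{\R^p}h(\|x\|)\,dx.
\end{equation}
Here and below, $c$ and $C$ are positive constants that depend only on $d,\lambda,M,r_0,f$ and the kernel $K$ of the next section, and $x\asymp y$ means $cy\le x\le Cy$.

\section{Density and entropy estimators}\label{sec:est}

\subsection{Kernel density estimator}

The windows are $B_n=[0,p_n)^d$ and $B_n'=[0,m_n)^d$ with $p_n,m_n\to\infty$. As in~\cite{AS17}, the bandwidths satisfy
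\[
\text{(b1) }0<b_n<r_0,\qquad\text{(b2) }b_n\downarrow0,\qquad\text{(b3) }k_n:=\lambda|B_n'|b_n^p\to\infty,
\]
and the kernel $K\ge0$ is a bounded Borel function with support $[0,1]$ and $\int_{\R^p}K(\|x\|)\,dx=1$. Throughout, $\log0:=0$. Except in Proposition~\ref{prop:kernel}, we assume
\[
\text{(K6)}\quad\int_{\R^p}\big|\log K(\|x\|)\big|^3dx<\infty.
\]
This holds whenever $K(r)\ge c(1-r)^q$ on $[0,1)$ for some $q\ge0$, and so for the uniform, triangular, Epanechnikov, biweight, triweight and tricube kernels. Conditions (f2), (K3), (K5), (L1) and (L2) of~\cite{AS17} will not be used.

The density estimator in the window $B_n'+y$ is
\[
\hat f_{B_n'+y}(\eta):=\frac1{k_n}\sum_{Y_i\in B_n'+y}G_n(\eta,\xi_i),\qquad
G_n(\eta,z):=\frac{K(d_g(\eta,z)/b_n)}{\theta_\eta(z)},
\]
where $G_n(\eta,z)=0$ if $d_g(\eta,z)>b_n$. We abbreviate $L(y,\eta):=\log\hat f_{B_n'+y}(\eta)$.

Fix $\eta\in\supp f$, and let $\nu$ count the points $Y_i\in B_n'$ with $G_n(\eta,\xi_i)>0$. By Poisson thinning we may write
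\begin{equation}\label{eq:compound}
\hat f_{B_n'}(\eta)=T_\nu/k_n,\qquad T_j:=A_1+\dots+A_j,
\end{equation}
where $\nu,\ \Pi(B_n')-\nu,\ A_1,A_2,\dots$ are independent, $\nu$ is Poisson with some mean $\rho$, and each $A_i$ has the law of $G_n(\eta,\xi_0)$ conditioned to be positive. Taking $h=\mathbf 1_{\{K>0\}}$ and $h=|\log K|^3$ in~\eqref{eq:geom} gives, uniformly in $n$ and $\eta$,
\begin{equation}\label{eq:A}
\rho\asymp k_n,\qquad 0<A_1\le C,\qquad\E|\log A_1|^3\le C.
\end{equation}

\subsection{Entropy estimator}

The estimator and the centering in \cite[Theorem 5.7]{AS17} are
\[
\Est:=-\frac1{\lambda|B_n|}\sum_{Y_i^*\in B_n}L(Y_i^*,\xi_i^*),\qquad
\hat\mu_{B_n}:=-\frac{\Pi^*(B_n)}{\lambda|B_n|}\,\E L(o,\xi_0).
\]
With $\Gamma_n(y):=\Cov(L(o,\xi_0),L(y,\xi_0'))$, we put
\begin{equation}\label{eq:sigma}
\sigma_n^2:=\lambda\Var L(o,\xi_0)+\lambda^2\int_{\R^d}\frac{|B_n\cap(B_n+y)|}{|B_n|}\,\Gamma_n(y)\,dy.
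\end{equation}

\section{Central limit theorem for entropy}\label{sec:clt}

Write $\Delta(W):=\sup_x|\Pro(W\le x)-\Phi(x)|$, where $\Phi$ is the standard normal distribution function. Esseen's smoothing inequality \cite[Section XVI.3]{Fel71} gives, for centered $W$ and any $T>0$,
\begin{equation}\label{eq:Esseen}
\Delta(W)\le\int_0^T\big|\E e^{\ii tW}-e^{-t^2/2}\big|\,\frac{dt}t+\frac4T.
\end{equation}
On $\Z^d$ we use the maximum norm. A family indexed by a subset of $\Z^d$ is \emph{$1$-dependent} if any two subfamilies whose index sets are at distance at least $2$ are independent.

\subsection{A theoretical result}

\begin{lemma}\label{lem:BE}
Let $J\subset\Z^d$ be finite. Let $(\omega_j)_{j\in J}$ be independent random elements, and let $(\zeta_j)_{j\in J}$ be a $1$-dependent family independent of $(\omega_j)_{j\in J}$. Let $X_j=h_j(\omega_j,\zeta_j)$ be centered real random variables with $\E|X_j|^3\le\beta$. Suppose that $\E\Var(X_j\mid\zeta_j)\ge\kappa>0$ for all $j$ in a nonempty set $I\subset J\cap2\Z^d$. Then $S=\sum_{j\in J}X_j$ satisfies
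\[
\Delta\Big(\frac S{\sqrt{\Var S}}\Big)\le\frac{C\beta\,\#J}{(\kappa\,\#I)^{3/2}},
\]
with $C$ depending only on $d$.
\end{lemma}

\begin{proof}
Put $\tau^2=\Var S$, $s^2=\kappa\,\#I$ and $\varphi(t)=\E e^{\ii tS}$. Given all the $\zeta_j$, the $X_j$ are independent, so $\tau^2\ge s^2$.

\emph{Step 1.} Let $U_j$ and $V_j$ be the sums of the $X_l$ with $\|l-j\|\le1$ and $\|l-j\|\le2$, respectively. By $1$-dependence, $X_j$ is independent of $S-U_j$, the product $X_jU_j$ is independent of $S-V_j$, and $\tau^2=\sum_j\E[X_jU_j]$. Set
\[
R_j:=\ii X_j\big(1-\ii tU_j-e^{-\ii tU_j}\big)+t\big(X_jU_j-\E[X_jU_j]\big)\big(e^{-\ii tV_j}-1\big).
\]
The two terms containing exponentials contribute nothing to $\E[R_je^{\ii tS}]$, and the other terms add up to $\ii X_j+t\,\E[X_jU_j]$. Hence
\begin{equation}\label{eq:ode}
\varphi'(t)+\tau^2t\varphi(t)=\sum_{j\in J}\E[R_je^{\ii tS}],\qquad\E|R_j|\le C\beta t^2,
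\end{equation}
the bound being due to Taylor's formula and H\"older's inequality.

\emph{Step 2.} Let $0\le t\le t_0:=\kappa/(3\beta)$. For $l\in I$ put $\psi_l=\E[e^{\ii tX_l}\mid\zeta_l]$ and $X_l'=h_l(\omega_l',\zeta_l)$, where $\omega_l'$ is an independent copy of $\omega_l$. Since $\cos x\le1-x^2/2+|x|^3/6$,
\[
(\E|\psi_l|)^2\le\E|\psi_l|^2=\E\cos\big(t(X_l-X_l')\big)\le1-\kappa t^2+\tfrac43\beta t^3\le e^{-\kappa t^2/2}.
\]
Let $I_j=\{l\in I:\|l-j\|\ge4\}$. For $l\in I_j$, the element $\omega_l$ enters $R_je^{\ii tS}$ only through the factor $e^{\ii tX_l}$. Integrating out these elements and then using $1$-dependence, we get
\[
\big|\E[R_je^{\ii tS}]\big|\le\E\Big[|R_j|\prod_{l\in I_j}|\psi_l|\Big]=\E|R_j|\prod_{l\in I_j}\E|\psi_l|\le C\beta t^2e^{-s^2t^2/4}.
\]
The last step uses $\#I_j\ge\#I-7^d$ and $\kappa t_0^2\le1$, which holds because $\kappa\le\beta^{2/3}$.

\emph{Step 3.} Solving~\eqref{eq:ode} and using $\tau\ge s$, we obtain for $0\le t\le t_0$
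\[
\big|\varphi(t)-e^{-\tau^2t^2/2}\big|\le C\beta\,\#J\int_0^tx^2e^{-s^2x^2/4}e^{-\tau^2(t^2-x^2)/2}\,dx\le C\beta\,\#J\,t^3e^{-s^2t^2/4}.
\]
Now~\eqref{eq:Esseen} with $T=\tau t_0$ gives $\Delta(S/\tau)\le C\beta\,\#J/s^3+12\beta/(\kappa s)$, and $1/\kappa=\#I/s^2\le\#J/s^2$.
\end{proof}

\subsection{Application to entropy}

\begin{thm}\label{thm:main}
Under the assumptions of Sections~\ref{sec:prelim} and~\ref{sec:est}, we have $0<\sigma_n<\infty$, and there is $a>0$ such that for every $n$ the variable
\[
W_n:=\lambda\sqrt{|B_n|}\;\frac{\Est-\hat\mu_{B_n}}{\sigma_n}
\]
satisfies
\begin{equation}\label{eq:main}
\Delta(W_n)\le a\,\frac{|B_n'|^2}{|B_n|^{1/2}}.
\end{equation}
\end{thm}

After renaming $a$, this implies the bound $600a\lambda(1+\lambda^2+\lambda^3)(10|B_n'|^{1/d}+11)^{2d}|B_n|^{-1/2}$ of~\cite{AS17}. Inserting the side lengths gives the counterpart of \cite[Corollary 5.8]{AS17}.

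\begin{cor}
If $p_n=m_n^{4+\delta}$ with $\delta>0$, then $W_n$ converges in distribution to $\mathcal N(0,1)$, and $\Delta(W_n)\le a\,m_n^{-\delta d/2}$.
\end{cor}

\subsection{Proof of Theorem~\ref{thm:main}}

The next two lemmata supply the numbers $\beta$ and $\kappa$ of Lemma~\ref{lem:BE}.

\begin{lemma}\label{lem:moment}
For all $n$, $y\in\R^d$ and $\eta\in\supp f$, we have $\E|L(y,\eta)|^3\le C$.
\end{lemma}

\begin{proof}
By stationarity take $y=o$, and use~\eqref{eq:compound}. If $\nu=0$, then $L(o,\eta)=0$. Otherwise $L(o,\eta)=\log(\nu/k_n)+\log(T_\nu/\nu)$, and by Jensen's inequality
\[
\frac1\nu\sum_{i\le\nu}\log A_i\le\log\frac{T_\nu}\nu\le C.
\]
As $|\log x|^3\le6(x+1/x)$ for $x>0$, it follows that on $\{\nu\ge1\}$
\[
|L(o,\eta)|^3\le C\Big(1+\frac\nu{k_n}+\frac{k_n}{\nu+1}+\frac1\nu\sum_{i\le\nu}|\log A_i|^3\Big).
\]
Take expectations and use $\E\nu=\rho$, $\E[1/(\nu+1)]\le1/\rho$ and~\eqref{eq:A}.
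\end{proof}

\begin{lemma}\label{lem:cov}
For large $n$, we have $\gamma_n:=\Cov(L(o,\xi_0),\Pi(B_n'))\ge1/2$. Moreover, for every bounded Borel set $A\subset\R^d$ and every $y\in\R^d$,
\begin{equation}\label{eq:covA}
\Cov\big(L(y,\xi_0),\Pi(A)\big)=\gamma_n\frac{|A\cap(B_n'+y)|}{|B_n'|}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $\eta\in\supp f$ and put $\ell(j)=\E\log(T_j/k_n)$. Then $\ell(0)=0$ and $\ell(1)\ge-C-\log k_n$. For $j\ge2$, the inequality $\log x\ge1-1/x$ and symmetry give
\[
\ell(j)-\ell(j-1)=\E\log\frac{T_j}{T_{j-1}}\ge\E\frac{A_j}{T_j}=\frac1j.
\]
Recall that $\Pi(B_n')-\nu$ is independent of $L(o,\eta)$. By the Poisson identity $\rho\,\E\ell(\nu)=\E[\nu\,\ell(\nu-1)]$,
\[
\Cov\big(L(o,\eta),\Pi(B_n')\big)=\E\big[\nu\big(\ell(\nu)-\ell(\nu-1)\big)\big]\ge\Pro(\nu\ge2)-(C+\log k_n)\rho e^{-\rho}.
\]
Since $\rho\asymp k_n\to\infty$, the right side tends to $1$ uniformly in $\eta$. Integration with respect to $P(d\eta)$ proves the first claim.

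The estimator $\hat f_{B_n'+y}$ depends only on the number and the marks of the points in $B_n'+y$. Given these, the locations are uniform in $B_n'+y$, while the points outside this window are independent of them. This gives~\eqref{eq:covA}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $m=m_n$ and $v=|B_n'|$, and set
\[
Z(y,\eta):=L(y,\eta)-\E L(o,\xi_0),\quad u_y:=\int_MZ(y,\eta)\,P(d\eta),\quad S(A):=\sum_{Y_i^*\in A}Z(Y_i^*,\xi_i^*).
\]
Campbell's formula for $\Psi^*$ gives
\begin{equation}\label{eq:Campbell}
\E[S(A)\mid\Psi]=\lambda\int_Au_y\,dy,\qquad\Var(S(A)\mid\Psi)=\lambda\int_A\int_MZ(y,\eta)^2P(d\eta)\,dy.
\end{equation}
Since $\E u_y=0$ and $\E[u_xu_y]=\Gamma_n(y-x)$, each $S(A)$ is centered and $\Var S(B_n)=|B_n|\sigma_n^2$. This variance is finite by Lemma~\ref{lem:moment}. It is at least $\lambda|B_n|\Var L(o,\xi_0)$, which is positive because $L(o,\xi_0)$ is unbounded by~\eqref{eq:compound}. Thus
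\[
W_n=-S(B_n)\big/\sqrt{\Var S(B_n)},
\]
and the sign does not affect $\Delta$. As $\Delta\le1$, we may assume, by enlarging $a$, that $n$ is large and $p_n\ge2m$.

For $j\in\Z^d$ define a cube and its \emph{core} by
\[
Q_j:=2mj+[0,2m)^d,\qquad Q_j':=2mj+[m,2m)^d.
\]
Let $J=\{j:Q_j\cap B_n\ne\emptyset\}$, $I=\{j\in2\Z^d:Q_j\subset B_n\}$ and $X_j=S(Q_j\cap B_n)$. Then $\#I\asymp\#J\asymp|B_n|/v$. Let $\omega_j$ be the restriction of $\Psi$ to $Q_j'$. Let $\zeta_j$ consist of the restrictions of $\Psi^*$ to $Q_j$ and of $\Psi$ to $(Q_j+B_n')\setminus Q_j'$. Then $X_j$ is a function of $(\omega_j,\zeta_j)$. The cube $Q_j+B_n'=2mj+[0,3m)^d$ meets no core other than $Q_j'$, and it is disjoint from $Q_l+B_n'$ if $\|l-j\|\ge2$. So the independence assumptions of Lemma~\ref{lem:BE} hold.

Minkowski's inequality, applied conditionally on $\Pi^*$, and Lemma~\ref{lem:moment} give
\[
\E|X_j|^3\le\E\big[\Pi^*(Q_j)^3\big]\,\E|Z(o,\xi_0)|^3\le Cv^3=:\beta.
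\]
Let $j\in I$. Every $x\in Q_j'$ satisfies $x-B_n'\subset Q_j$, so~\eqref{eq:Campbell}, \eqref{eq:covA} and Fubini's theorem yield
\[
\Cov\big(X_j,\Pi(Q_j')\big)=\frac{\lambda\gamma_n}v\int_{Q_j}|Q_j'\cap(B_n'+y)|\,dy=\lambda\gamma_nv\ge\frac{\lambda v}2.
\]
The count $\Pi(Q_j')$ has variance $\lambda v$ and is independent of $\zeta_j$. Subtracting $\E[X_j\mid\zeta_j]$ from $X_j$ therefore leaves this covariance unchanged, and the Cauchy--Schwarz inequality gives
\[
\E\Var(X_j\mid\zeta_j)\ge\lambda v/4=:\kappa.
\]
By Lemma~\ref{lem:BE},
\[
\Delta(W_n)\le C\,\frac{v^3\,|B_n|/v}{|B_n|^{3/2}}=C\,\frac{|B_n'|^2}{|B_n|^{1/2}}.\qedhere
\]
\end{proof}

\section{Comparison with the original formulation}\label{sec:compare}

It remains to show that the two corrections are needed. We keep the notation of the last proof. With the convention $\log 0=0$, all $x_1,\dots,x_j\ge0$ satisfy
\begin{equation}\label{eq:logsum}
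|\log(x_1+\dots+x_j)|\le\log j+\max_i|\log x_i|.
\end{equation}

\subsection{The normalization}

The statistic printed in \cite[Theorem 5.7]{AS17} is $\widetilde W_n/\lambda$, where
\[
\widetilde W_n:=\frac{\sigma_n}{\tilde\sigma_n}W_n,\qquad\tilde\sigma_n^2:=\lambda\Var L(o,\xi_0)+\lambda^2|B_n'|\,\Gamma_n(o).
\]

\begin{prop}\label{prop:printed}
Under the assumptions of Theorem~\ref{thm:main}, there is $a'>0$ such that for every $n$
\begin{equation}\label{eq:printed}
\Delta(\widetilde W_n)\le a'\Big(\frac{|B_n'|^2}{|B_n|^{1/2}}+\frac{m_n}{p_n}+\frac1{k_n}\Big).
\end{equation}
If $p_n$ grows fast enough, then $\Delta(\widetilde W_n)$ is not $O(|B_n'|^2/|B_n|^{1/2})$.
\end{prop}

For $p_n=m_n^{4+\delta}$, the printed statistic thus tends to $\mathcal N(0,\lambda^{-2})$, so the printed theorem fails if $\lambda\ne1$. If $\lambda=1$, the printed convergence is correct. The printed rate then holds when the first term in~\eqref{eq:printed} dominates, but not in general.

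\begin{proof}
We use the following identity \cite[Theorem 1.1]{LP11}. If $F,F'$ are square integrable functions of a Poisson process with $\sigma$-finite intensity measure $\mu$, then
\begin{equation}\label{eq:Fock}
\E[FF']=\E F\,\E F'+\sum_{q\ge1}\frac1{q!}\int\E[D^qF]\,\E[D^qF']\,d\mu^q.
\end{equation}
Here $D_xF$ is the increment of $F$ when the point $x$ is added, and $D^q$ is the $q$-fold iterate.

Let $n$ be large. The difference $D^qu_y$ vanishes unless all added points lie in $B_n'+y$, and then its mean depends only on their marks. Hence
\begin{equation}\label{eq:series}
\Gamma_n(y)=\sum_{q\ge1}\alpha_q\,r(y)^q,\qquad r(y):=\frac{|B_n'\cap(B_n'+y)|}v,
\end{equation}
with $\alpha_q=\frac{(\lambda v)^q}{q!}\int(\E D^qu_o)^2dP^q\ge0$. Put $\alpha=\sum_{q\ge2}\alpha_q$. We have $\int r^q\,dy=v(2/(q+1))^d$, and on the support of $r$ the weight in~\eqref{eq:sigma} lies between $1-dm/p_n$ and $1$. Therefore
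\begin{equation}\label{eq:gap}
\frac{\lambda^2v\alpha}{3\tilde\sigma_n^2}\le\varepsilon_n:=1-\frac{\sigma_n^2}{\tilde\sigma_n^2}\le\frac{dm}{p_n}+\frac{\lambda^2v\alpha}{\tilde\sigma_n^2}.
\end{equation}
By Lemma~\ref{lem:cov} and the Cauchy--Schwarz inequality, $\tilde\sigma_n^2\ge\lambda^2v\Gamma_n(o)\ge\lambda\gamma_n^2\ge\lambda/4$. The Kolmogorov distance between $\mathcal N(0,1-\varepsilon_n)$ and $\mathcal N(0,1)$ is of exact order $\varepsilon_n$, so
\[
c\,\varepsilon_n-\Delta(W_n)\le\Delta(\widetilde W_n)\le C\varepsilon_n+\Delta(W_n).
\]
The left side of~\eqref{eq:gap} does not depend on $p_n$. Both assertions therefore follow from Theorem~\ref{thm:main} once we show that $0<\lambda v\alpha\le C/k_n$.

Suppose that $\alpha=0$, and let $h=\E Du_o$, regarded as a function of the added mark. By~\eqref{eq:Fock}, $u_o-\sum_{Y_i\in B_n'}h(\xi_i)$ is almost surely constant. Then $\E[u_o\mid\Pi(B_n')]$ is affine in $\Pi(B_n')$, with slope $\gamma_n/(\lambda v)>0$. This contradicts $u_o\le C+\log(1+C\,\Pi(B_n')/k_n)$.

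For the upper bound, add two points in $B_n'$ with marks $z,z'\in\supp f$. Then $D^2u_o=\int\Lambda(\eta)P(d\eta)$, where
\[
\Lambda(\eta)=\log(F+x+x')-\log(F+x)-\log(F+x')+\log F
\]
with $F=\hat f_{B_n'}(\eta)$, $x=G_n(\eta,z)/k_n$ and $x'=G_n(\eta,z')/k_n$. Note that $\Lambda(\eta)=0$ unless $x,x'>0$. Since $G_n$ is bounded, \eqref{eq:geom} gives a constant $c$ with
\[
\E e^{-k_nF}=\exp\big(-\lambda v\,\E[1-e^{-G_n(\eta,\xi_0)}]\big)\le e^{-2ck_n},
\]
whence $\Pro(F<c)\le e^{-ck_n}$. On $\{F\ge c\}$ we have $|\Lambda(\eta)|\le xx'/c^2\le Ck_n^{-2}$. On $\{F<c\}$ we use~\eqref{eq:logsum}, Lemma~\ref{lem:moment} and H\"older's inequality, which gains a factor $e^{-ck_n/6}$. Together,
\[
\big(\E\Lambda(\eta)^2\big)^{1/2}\le Ck_n^{-2}\big(1+|\log G_n(\eta,z)|+|\log G_n(\eta,z')|\big)\mathbf 1_{\{x,x'>0\}}.
\]
Minkowski's inequality and~\eqref{eq:geom} now give $\E(D^2u_o)^2\le Cb_n^{2p}k_n^{-4}\,\mathbf 1_{\{d_g(z,z')\le2b_n\}}$. Applying~\eqref{eq:Fock} to $D^2u_o$, and~\eqref{eq:geom} once more, we conclude that
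\[
2\alpha\le\sum_{q\ge2}q(q-1)\alpha_q=(\lambda v)^2\int\E(D^2u_o)^2\,dP^2\le C(\lambda v)^2b_n^{3p}k_n^{-4}=\frac C{\lambda vk_n}.\qedhere
\]
\end{proof}

\begin{rem}
Following \cite[Lemma 5.13]{AS17}, one might instead read the printed covariance term as $\lambda^2\int_{B_n'}\Gamma_n(y)\,dy$. By~\eqref{eq:series}, this is only $2^{-d}$ times $\lambda^2\int_{\R^d}\Gamma_n(y)\,dy$, and the latter is at least $\lambda^2v(\Gamma_n(o)-\alpha)\ge\lambda/4-o(1)$. Since $\Var L(o,\xi_0)$ is bounded, convergence to $\mathcal N(0,1)$ would then fail even for $\lambda=1$ and $p_n=m_n^{4+\delta}$.
\end{rem}

\subsection{The condition on the kernel}

\begin{prop}\label{prop:kernel}
Suppose that {\rm(K6)} fails and the other assumptions hold. Then $\E|L(o,\xi_0)|^3=\infty$ for every $n$. Either $\E L(o,\xi_0)^2=\infty$ as well, so that $\sigma_n$ is undefined, or~\eqref{eq:main} fails when $p_n$ grows fast enough.
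\end{prop}

\begin{proof}
Considering the event $\{\nu=1\}$ in~\eqref{eq:compound}, we see from~\eqref{eq:geom} that $\E|L(o,\xi_0)|^q=\infty$ whenever $\int|\log K(\|x\|)|^qdx=\infty$. So we may assume that this integral is finite for $q=2$. Fix $m_n$ and $b_n$, allow constants to depend on them, and let $p_n\to\infty$. With $S=S(B_n)$ and $\tau^2=\Var S\asymp|B_n|$, it suffices to show that $\tau\Delta(S/\tau)\to\infty$.

By~\eqref{eq:logsum} and~\eqref{eq:geom},
\begin{equation}\label{eq:path}
u_y^2\le\int_MZ(y,\eta)^2P(d\eta)\le C\big(1+\Pi(B_n'+y)\big).
\end{equation}
The exponential formula for $\Psi^*$ reads $\E[e^{\ii tS}\mid\Psi]=e^{\ii tU+H}$, where
\[
U=\lambda\int_{B_n}u_y\,dy,\qquad H=\lambda\int_{B_n}\int_M\big(e^{\ii tZ(y,\eta)}-1-\ii tZ(y,\eta)\big)P(d\eta)\,dy.
\]
Here $\operatorname{Re}H\le0$, so~\eqref{eq:path} and the finite range of dependence give $\E|e^H-e^{\E H}|\le\E|H-\E H|\le Ct^2\tau$. Splitting $B_n$ along the cubes $Q_j$ writes $U$ as a sum of $O(\tau^2)$ centered $1$-dependent variables with bounded third moments. Nothing more was used for~\eqref{eq:ode}, so $|\E e^{\ii tU}-e^{-t^2\Var U/2}|\le C\tau^2|t|^3$. Hence, uniformly for $1\le t\tau\le2$,
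\[
\E e^{\ii tS}=\exp\big(\E H-\tfrac12t^2\Var U\big)+O(1/\tau).
\]
The real part of the exponent is at least $-t^2\tau^2/2\ge-2$. With $Z=Z(o,\xi_0)$, its imaginary part is $\vartheta=\lambda|B_n|\,\E[\sin(tZ)-tZ]$.

Since $\E Z^2<\infty$, dominated convergence gives $\vartheta\to0$. The positive part of $Z$ has a finite third moment because $G_n$ is bounded, so the negative part does not. Fatou's lemma then gives $t^{-3}\E[\sin(tZ)-tZ]\to+\infty$ as $t\downarrow0$, that is, $\tau\vartheta\to+\infty$. Thus $\tau\,\E\sin(xS/\tau)\to+\infty$ uniformly in $x\in[1,2]$.

Finally, let $h(w)=\int\chi(x)\sin(xw)\,dx$, where $\chi$ is a smooth probability density supported in $[1,2]$. Then $\tau\,\E h(S/\tau)\to\infty$. As $h$ is an odd Schwartz function, integration by parts gives $|\E h(S/\tau)|\le\|h'\|_{L^1}\Delta(S/\tau)$, which proves the claim.
\end{proof}

\end{document}
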